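# The p-cycle polytope has no cubic formulation for large fixed p

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give lower bounds on the size of linear formulations, with auxiliary variables allowed, of the $p$-cycle polytope of the complete directed graph on $n$ nodes. We prove that there is a constant $p_0$ such that, for every fixed $p\ge p_0$, the rectangle covering number of this polytope is $\Theta(n^3\log\log n)$. For these $p$, every formulation therefore needs $\Omega(n^3\log\log n)$ inequalities, while color coding gives one with $O(n^3\log n)$. In contrast, the smallest formulations for $p=3$ and $p=4$ have size $\Theta(n^3)$. The bounds for large fixed $p$ also hold for the undirected $p$-circuit polytope.

*Keywords:* $p$-cycle; Extended formulation; Rectangle covering; Color coding; $p$-circuit

## 1. Introduction

This paper asks how short a complete linear description of the $p$-cycle polytope $Q_p^n$ can be. The vertices of $Q_p^n$ are the incidence vectors of the simple directed cycles with $p$ arcs on $n$ nodes. Hartmann and Özlük [8] found several classes of its facets and raised the prospect of a complete description for fixed $p$. We allow the description to use auxiliary variables, and count only its inequalities. The least possible number is the *extension complexity* $\operatorname{xc}(Q_p^n)$.

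The facial study of [8] was extended to paths and to other cardinality restrictions by Stephan [13] and by Kaibel and Stephan [10]. The traveling salesman polytope on $p$ nodes is a projection of a face of $Q_p^n$, so the work of Fiorini et al. [7] and Rothvoss [12] gives $\operatorname{xc}(Q_p^n)\ge 2^{\Omega(p)}$. For fixed $p$, the closest result is that of Kaibel, Pashkovich and Theis [9]. They use color coding [2] to obtain a formulation of size $O(n^3\log n)$ for undirected cycles, and their construction also works for directed cycles. We know of no published lower bound for fixed $p$ beyond the quadratic one given by the dimension.

Closed walks of fixed length have a flow formulation of size $O(n^3)$. The logarithm in [9] serves only to keep the $p$ nodes distinct, so one might expect to remove it. We show that, for every sufficiently large fixed $p$,

$$\operatorname{xc}(Q_p^n)\ \ge\ \operatorname{rc}(Q_p^n)=\Theta(n^3\log\log n),$$

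where $\operatorname{rc}$ is the rectangle covering number [6,14]. Thus no cubic formulation exists, and our lower bound is the best that a covering argument can give. We do not determine the order of the extension complexity itself: a factor $\log n/\log\log n$ remains.

Section 2 collects the tools and settles the cases $p=3$ and $p=4$. Section 3 proves the matching upper and lower bounds on the covering number. Section 4 carries the results over to the $p$-circuit polytope and to cycles of bounded length.

## 2. Basic results

We identify a face with its set of vertices. A *cover* of a polytope $P$ is a family of vertex sets $Y_1,\dots,Y_R$ such that, for every face $F$ and every vertex $y\notin F$, some $Y_r$ contains $y$ and is disjoint from $F$. The *rectangle covering number* $\operatorname{rc}(P)$ is the least size of a cover.

Yannakakis [14] showed that $\operatorname{xc}(P)\ge\operatorname{rc}(P)$ when $\dim P\ge1$. The covering number does not increase on passing to a face or an affine image; see [6]. We also use the theorem of Balas [3] that the convex hull of polytopes $P_i$ has extension complexity at most $\sum_i(\operatorname{xc}(P_i)+1)$.

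Write a $p$-cycle as a sequence $y=(y_1,\dots,y_p)$ of nodes, with positions taken modulo $p$. A *frame* is a sequence $(N_1,\dots,N_p)$ of node sets, and $y$ *fits* it if $y_i\in N_i$ for all $i$. For fixed $p$, a random choice gives $O(\log t)$ maps from a $t$-element set to $\{1,\dots,p\}$ such that every prescription of values on at most $p$ elements is met by one of the maps.

In particular, there are $O(\log n)$ frames with pairwise disjoint parts such that every $p$-cycle fits one of them. The cycles that fit one such frame and have a given first node form a path polytope of an acyclic network. The theorem of Balas now gives the bound $\operatorname{xc}(Q_p^n)=O(n^3\log n)$ of [9].

The max-cut inequalities of [8] already force cubic size. The random bipartitions in the next proof are familiar from monotone circuit complexity [1,11].

**Theorem 1.** *For $3\le p\le n$ we have $\operatorname{rc}(Q_p^n)\ge\lfloor(n-p+3)/3\rfloor^3$. For $p=3$ and $p=4$, both $\operatorname{rc}(Q_p^n)$ and $\operatorname{xc}(Q_p^n)$ are $\Theta(n^3)$.*

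**Proof.** Let $\nu=\lfloor(n-p+3)/3\rfloor$. Take a directed path on $\nu+p-3$ nodes and two further sets $A,B$ of $\nu$ nodes each. Add all arcs from the path to $A$, from $A$ to $B$, and from $B$ to the path.

Every cycle in this graph has an arc from $A$ to $B$, so the $p$-cycles with exactly one such arc form a face. Such a cycle is given by its first path node $s$, for which there are $\nu$ choices, and by nodes $a\in A$ and $b\in B$. Its three connecting arcs record the pairs $(s,a)$, $(a,b)$ and $(b,s)$. The face is therefore isomorphic to the polytope of the $\nu^3$ tripartite triangles $(s,a,b)$.

Bipartition these $3\nu$ nodes at random. The max-cut inequality says that a triangle has at most one arc from the first side to the second. It is slack exactly at the unsplit triangles, whose expected number is $\nu^3/4$.

Let $q(Y)$ be the probability that all triangles in a set $Y$ are unsplit. If their union is connected and has $i,j,l$ nodes in the three parts, then
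$$|Y|\,q(Y)\le ijl\,2^{1-i-j-l}\le \tfrac14 .$$
If it has $t$ components, independence gives $|Y|q(Y)\le t4^{-t}\le\frac14$. Every unsplit triangle lies in a member of the cover that contains only unsplit triangles. Hence a cover has at least $\nu^3$ members.

The polytope $Q_3^n$ has $O(n^3)$ vertices. The 4-cycles with given first and third nodes form a bipartite matching polytope with $O(n)$ inequalities, so the theorem of Balas gives $\operatorname{xc}(Q_4^n)=O(n^3)$. □

For the main lower bound we use a layered version of $Q_p^n$. Take $k$ cyclically ordered *positions* and the *values* $1,\dots,m$. A *cell* is a pair $(i,v)$ consisting of a position and a value. An *assignment* $y$ gives each position $i$ a value $y_i$, and we identify it with its set of cells. A *word* is an assignment whose values are distinct. Each word defines a directed cycle through its cells. Let $W_k^m$ be the convex hull of the arc incidence vectors of these cycles.

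**Lemma 2.** *If $m\ge k\ge3$, $p\ge3k^2$ and $n\ge pm$, then $W_k^m$ is a projection of a face of $Q_p^n$.*

**Proof.** We use a standard device from Hamiltonian cycle reductions. For each value $v$ and each pair of positions, take a triple of nodes $\alpha,\beta,\gamma$, and join $\beta$ to $\alpha$ and to $\gamma$ in both directions.

The *track* of a cell $(i,v)$ is a path that starts at a new node and then passes through the $k-1$ triples belonging to $v$ and to the pairs containing $i$. It uses the order $\alpha\beta\gamma$ if $i$ is the smaller position of the pair, and the reverse order otherwise. Prefix new nodes to the tracks of position 1 so that $k$ tracks, one for each position, have $p$ nodes when counted with multiplicity. Join the end of each track to the start of every track of the next position. This graph has at most $pm$ nodes.

A $p$-cycle of this graph that visits $\beta$ also visits $\alpha$ and $\gamma$. Hence the $p$-cycles that visit all or none of the nodes of each triple form a face. Such a cycle leaves each triple along the track on which it entered. It therefore consists of whole tracks, one for each position.

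Tracks of different positions intersect exactly when their values agree. So these cycles correspond to the words, and the arcs between tracks give the projection. □

## 3. Covers of the p-cycle polytope

### 3.1. A small cover

The disjoint frames of Section 2 give a cover of size $O(n^3\log n)$. The next theorem shows that most triples of nodes need far fewer frames.

**Theorem 3.** *For every fixed $p\ge3$, $\operatorname{rc}(Q_p^n)=O(n^3\log\log n)$.*

**Proof.** Divide the nodes into $\lceil\log n\rceil$ clusters of nearly equal size. Applying the maps of Section 2 to the clusters gives $O(\log\log n)$ *coarse* frames with the following property: every $p$-cycle $y$ fits one in which $N_i\cap N_j=\emptyset$ whenever $y_i$ and $y_j$ lie in different clusters. A *fine* frame is the componentwise intersection of a coarse frame with one of the $O(\log n)$ disjoint frames.

Each member of our cover consists of the $p$-cycles that fit a given frame and have given nodes at given positions. We use

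- (a) a fine frame and two nodes;
- (b) a fine frame and three nodes, two of which lie in the same cluster;
- (c) a coarse frame and three nodes.

There are $O(n^3\log\log n)$ such sets.

Let $F$ be a face and $y\notin F$. All vertices have $p$ arcs, so $F$ is induced by a valid inequality $\boldsymbol{ax}\ge0$, and $a(y)>0$. Choose a coarse frame for $y$ as above, and a fine frame inside it that $y$ fits. Call positions $i,j$ *close* if $y_i$ and $y_j$ lie in the same cluster.

For $i\ne j$, let $d(i,j)$ be the least cost of a path from $y_i$ to $y_j$ through the parts $i+1,\dots,j-1$ of the fine frame. For a set $U$ of at least two positions, let $\phi(U)$ be the sum of $d$ over the cyclically consecutive pairs of $U$. This is the least cost of a cycle that fits the fine frame and agrees with $y$ on $U$. Thus $\phi$ is nonnegative and monotone.

We are done if a set of kind (a) or (b) contains $y$ and misses $F$. So assume that $\phi$ vanishes on all pairs and on all triples containing a close pair. Write $[i,j]=\{i,i+1,\dots,j\}$. Since $d(i,j)+d(j,i)=0$, distinct $i,j\in U$ satisfy
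$$\phi(U)=\phi(U\cap[i,j])+\phi(U\cap[j,i]).\tag{1}$$

Choose a shortest interval $[s,t]$ with $\phi([s,t])>0$; one exists because $a(y)>0$. Call its positions other than $s$ and $t$ *inner*. By (1) and minimality, $\phi(\{s,i,t\})>0$ for every inner $i$.

No inner position $i$ is close to a position $j$ that is not inner. This is immediate for $j\in\{s,t\}$. For any other such $j$, closeness would give
$$0<\phi(\{s,i,t,j\})=\phi(\{i,t,j\})+\phi(\{j,s,i\})=0 .$$

Now let $z$ be any $p$-cycle that fits the coarse frame and agrees with $y$ at $s$, $s+1$ and $t$. Join its path from $y_{s+1}$ to $y_t$ to a path attaining $d(t,s+1)$. The internal positions of the first path are inner and those of the second are not, so the result is a simple $p$-cycle. The first path therefore costs at least $-d(t,s+1)=d(s+1,t)$.

In the same way, the path of $z$ from $y_t$ to $y_s$ costs at least $d(t,s)$. Hence $a(z)\ge\phi(\{s,s+1,t\})>0$. So a set of kind (c) contains $y$ and misses $F$. □

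The main result is that this cover has optimal order when $p$ is a large constant.

**Theorem 4.** *There are absolute constants $p_0$, $m_0$ and $c>0$ such that, whenever $p\ge p_0$ and $m=\lfloor n/p\rfloor\ge m_0$,*
$$\operatorname{xc}(Q_p^n)\ge\operatorname{rc}(Q_p^n)\ge c\,m^3\log\log m .$$
*In particular, $\operatorname{rc}(Q_p^n)=\Theta(n^3\log\log n)$ for every fixed $p\ge p_0$.*

By Lemma 2 it suffices to bound $\operatorname{rc}(W_k^m)$ for one constant $k$. We associate with a word $y$ a face $F_y$ that does not contain it. We then show that a member of the cover separating $y$ from $F_y$ must be tied to three positions, and must detect a certain change of values at other positions. Finally we show that, if the cover is small, there is a word for which no such change is detected.

### 3.2. Detour faces

Divide the positions into three consecutive *sectors*. Write $X^-$ and $X^+$ for the sectors before and after $X$. Each sector consists of four consecutive blocks
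$$E(X),\quad M(X),\quad S(X),\quad O(X).$$
Each of $E(X)$, $S(X)$ and $O(X)$ has eleven positions, carrying the *indices* $1,\dots,11$. The positions of $M(X)$ carry no index and are specified below. Let $M$ and $S$ denote the unions of the blocks $M(X)$ and $S(X)$.

The 66 positions in the blocks $E(X)$ and $O(X)$ are *ports*. All other positions are *slots*. Each slot $i$ has a port $\pi(i)$ as its *parent*. For $i\in S(X)$, the parent is the position of $E(X)$ with the same index. For a port $e$ we put $\pi(e)=e$.

A *transversal* is a set of three positions, one in each sector. It is *plain* if it misses $M$. A plain transversal $T$ either meets $S$ or contains two ports of the same kind. We may therefore choose a sector $X$ and one applicable line of the following table, and so define an interval $I(T)$.

| $T$ meets | $I(T)$ | Block missed by $\pi(T)$ |
|---|---|---|
| $S(X)$ | $E(X)\cup M(X)$ | $O(X)$ |
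| $O(X^-)$ and $O(X)$ | $E(X)\cup M(X)$ | $E(X^-)$ |
| $E(X)$ and $E(X^+)$ | $M(X)\cup S(X)\cup O(X)$ | $O(X^+)$ |

In each case $I(T)$ misses $T$, and the last column gives the following property.

(P) For every sector $Z$, either $I(T)$ meets or is adjacent to $Z$, or $\pi(T)$ misses one of $O(Z^-)$ and $E(Z^+)$.

Give $T$ its own 63 slots in $M(X)$, whose parents are the 63 ports outside $\pi(T)$. The block $M(X)$ consists of all slots placed there in this way. Thus $k=99+63\cdot33^3$.

We introduce symbols called *detours*: $b(X)$ and $f(X)$ for each sector, and $g(T)$ for each plain transversal. The detour $f(X)$ owns the slots $S(X)$, the detour $g(T)$ owns the slots of $T$, and $b(X)$ owns none.

A *labeling* gives every cell a label, which is either 0 or a detour. Let $V$ be the set of values $v$ such that all $k$ cells $(i,v)$ have label 0.

Fix a labeling and a word $y$ with values in $V$. The *pin* at a slot $i$ is the cell $(i,y_{\pi(i)})$. The *type* of a pin is the detour that owns its slot, and the type of any other cell is its label. No cell of $y$ is a pin, so all cells of $y$ have type 0.

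A *run* of a word $x$ is a maximal interval $I$ on which its cells have a common type $g\ne0$. The run is *legal* if the two neighboring cells of $x$ have type 0, if $x$ contains the pin at every slot of $g$, and if the appropriate condition below holds.

- For $g=b(X)$: $I$ is the interval strictly between some $e\in O(X^-)$ and some $e'\in E(X^+)$, and $x_e=y_e$, $x_{e'}=y_{e'}$.
- For $g=f(X)$: $I$ begins with $S(X)$ and ends just before some $e'\in E(X^+)$, and $x_{e'}=y_{e'}$.
- For $g=g(T)$: $I=I(T)$.

Let $F_y$ be the set of words that have exactly one run, this run being legal.

**Lemma 5.** *$F_y$ is a face of $W_k^m$, and $y\notin F_y$.*

**Proof.** Delete each cell of type $g$ that lies outside all intervals permitted for $g$, or that lies at a slot of $g$ without being its pin. Delete all arcs between different types, except those that can begin or end a legal run. For each detour, every permitted beginning precedes every permitted end. Hence the remaining words are exactly those all of whose runs are legal, and they form a face.

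We claim that such a word has at most one run. Two runs cannot overlap or be adjacent. This rules out two runs of the same type, and any two runs of types $b(X)$ and $b(Z)$. It also rules out $f(X)$ together with $b(X)$ or $b(X^+)$.

The other cases use the distinctness of the values in a word. A run of type $f(X)$ places all values $y_e$ with $e\in E(X)$ at slots. It therefore excludes $b(X^-)$ and $f(X^-)$, each of which needs one of these values at its port.

A run of type $g(T)$ places all values $y_e$, for ports $e\notin\pi(T)$, at its own slots. Every other detour that owns slots needs one of these values, and (P) excludes every $b(Z)$. This proves the claim.

The number of runs is the number of arcs from type 0 to a nonzero type, which is a linear function. So $F_y$ is a face. The word $y$ has no run. □

### 3.3. Labels and chains

Fix a cover $Y_1,\dots,Y_R$ of $W_k^m$, with $m$ large. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

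Let $K$ be a subset of a word. We call $K$ *rich for $r$* if the following holds: for every prescription of labels at the positions not used by $K$, and every set of at most $k$ cells disjoint from $K$, some word of $Y_r$ contains $K$, has the prescribed labels, and avoids those cells.

We shall choose a set of cells $\kappa_r(\rho)$ for each $r$ and each partial assignment $\rho$. A *rule* is a pair $(U,h)$, where $U$ is a set of positions and the *head* $h$ is a position outside $U$. An assignment $y$ *obeys* the rule for $r$ if $(h,y_h)\in\kappa_r(y|_U)$.

A *chain* is a sequence of rules in which no head occurs anywhere in an earlier rule. The *list* $\mathcal L_\sigma(y)$ of a chain $\sigma$ is the set of those $r$ for which $y$ obeys every rule of $\sigma$. It depends only on the values of $y$ at the positions occurring in $\sigma$.

The next lemma uses sunflower kernels [5], in the spirit of Razborov's method [11]. We let the number of petals depend on the labeling, which avoids a loss of logarithmic factors.

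**Lemma 6.** *The labeling and the sets $\kappa_r(\rho)$ can be chosen so that*

*(i) $|V|\ge cm$;*

*(ii) whenever $\rho\subseteq y\in Y_r$, some $K$ with $\rho\subseteq K\subseteq y\cap(\rho\cup\kappa_r(\rho))$ is rich for $r$;*

*(iii) for each chain $\sigma$ of length $t\le4$, the average of $|\mathcal L_\sigma(y)|$ over $y\in V^k$ is at most $CRm^{-t}$.*

**Proof.** Choose the labels independently and uniformly. If no word of $Y_r$ contains $\rho$, put $\kappa_r(\rho)=\emptyset$.

Otherwise, for each integer $s\ge1$, build a tree with root $\rho$, without reference to the labels. At a node $K$, look for a set of at most $ks$ cells outside $K$ that meets every word of $Y_r$ containing $K$. If there is none, $K$ is a leaf. If there is one, fix it, and take as children the sets $K\cup\{z\}$, with $z$ in that set, that lie in a word of $Y_r$.

Every word of $Y_r$ containing $\rho$ contains a leaf. There are at most $(ks)^k$ leaves, so their union $\kappa_r^s(\rho)$ has at most $k(ks)^k$ cells.

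A leaf that is a whole word is rich. For any other leaf $K$, we can greedily find $s$ words of $Y_r$ that contain $K$ and are pairwise disjoint outside $K$. They match a given prescription of labels independently, each with probability at least $c$. If every prescription is matched by more than $k$ of them, then $K$ is rich. By a union bound, all leaves are rich with probability at least $1-Ce^{-cs}$.

Let $s(\rho)$ be the least $s$ for which all leaves are rich. It exists because all leaves are whole words when $s=m$. Put $\kappa_r(\rho)=\kappa_r^{s(\rho)}(\rho)$. Then (ii) holds, and $\Pr[s(\rho)\ge s]\le Ce^{-cs}$.

Fix $r$ and a chain $(U_1,h_1),\dots,(U_t,h_t)$. For given $s_1,\dots,s_t$, the fraction of all assignments with $(h_j,y_{h_j})\in\kappa_r^{s_j}(y|_{U_j})$ for every $j$ is at most $\prod_j\big(k(ks_j)^k/m\big)$. To see this, average first over $y_{h_t}$, then over $y_{h_{t-1}}$, and so on. Over both the labeling and a uniform assignment, the probability of obeying the chain is therefore at most
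$$\sum_{s_1,\dots,s_t}Ce^{-c\max_j s_j}\prod_{j=1}^t\frac{k(ks_j)^k}{m}\le Cm^{-t}.$$

Sum over $r$ and apply Markov's inequality to each of the boundedly many chains. With probability at least $3/4$, (iii) holds for averages over all assignments. Also $|V|$ is binomial with mean proportional to $m$, so (i) holds with probability tending to 1. Restricting the averages to $V^k$ then costs only a constant factor. □

We fix such a choice.

### 3.4. Tests

A *test* consists of

- a transversal $T$;
- two distinct indices $q_1,q_2$, neither of which occurs in $T$;
- two chains $\sigma_1,\sigma_2$ of length three, each having $T$ as its set of heads, such that every other position of $\sigma_j$ is a port of index $q_j$.

To each test we attach a detour $g$, an interval $I$ and a set $J$ of positions. If $T$ is plain, let $g=g(T)$ and $I=I(T)$, and let $J$ be the set of slots of $g$.

If $T$ is not plain, choose a sector $X$ such that $T$ meets $M(X)$. Let $e'$ be the position of $T\cap E(X^+)$ if there is one, and otherwise the position of $E(X^+)$ with index $q_1$. Put $g=f(X)$ and $J=S(X)\cup\{e'\}$, and let $I$ begin with $S(X)$ and end just before $e'$. In both cases $I$ misses $T$.

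Let $y\in V^k$. We say that $r$ *admits* $y$ if, for every set of at most $k$ cells disjoint from $y|_{T\cup J}$, some word of $Y_r$ avoids these cells, agrees with $y$ on $J$, and has label $g$ on $I\setminus J$ and label 0 elsewhere. For a given test and $r$, this depends only on $y|_{T\cup J}$.

Let $y^g$ be obtained from $y$ by giving each slot of $g$ the value of its parent. We say that $y$ *passes* the test if every $r\in\mathcal L_{\sigma_1}(y)\cap\mathcal L_{\sigma_2}(y)$ admits both or neither of $y$ and $y^g$.

**Lemma 7.** *Let $y\in V^k$ be a word for which the lists of all chains of length four are empty. Then $y$ fails some test.*

**Proof.** By Lemma 5, some $Y_r$ contains $y$ and misses $F_y$. Below, "obeyed" refers to this $y$ and this $r$.

Let $e\in O(X^-)$ and $e'\in E(X^+)$. Some rule $(\{e,e'\},h)$ with $h$ strictly between $e$ and $e'$ is obeyed. Otherwise the rich set given by Lemma 6(ii) for $\rho=y|_{\{e,e'\}}$ would have no cell in that interval. It would then extend to a word of $Y_r$ that avoids all pins and has label $b(X)$ on the interval and 0 elsewhere. That word would lie in $F_y$.

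Choose a chain of obeyed rules with $|U|=2$ to which no further such rule can be appended. It has length at most three, so its set $H$ of positions has at most nine elements. Every obeyed rule with $|U|=2$ has its head in $H$. Choose two indices $q_1,q_2$ that do not occur in $H$.

Build $\sigma_j$ as follows. Suppose that the heads chosen so far miss a sector $X$. Let $e$ be the last position of $O(X^-)$ that is a previous head or has index $q_j$. Let $e'$ be the first such position of $E(X^+)$. Append an obeyed rule $(\{e,e'\},h)$ with $h$ strictly between them.

The new head is not a previous head, by the choice of $e$ and $e'$. It does not have index $q_j$, because it lies in $H$. So the sequence remains a chain. No obeyed chain has length four, so the process stops with three heads, one in each sector.

The two chains have the same set $T$ of heads. Indeed, a head of $\sigma_2$ that is not a head of $\sigma_1$ does not occur in $\sigma_1$ at all, so its rule could be appended to $\sigma_1$. We have thus obtained a test, and $r$ lies in both of its lists.

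Moreover, *every* obeyed rule has its head in $T$. Any other head is absent from one of the two chains, and its rule could be appended to that chain.

Now apply Lemma 6(ii) to $\rho=y|_J$. The resulting rich set uses only positions of $T\cup J$. None of these lies in $I\setminus J$, so $r$ admits $y$.

Suppose that $r$ also admits $y^g$. The pins of the detours other than $g$ are disjoint from $y^g|_{T\cup J}$, so we may choose them as the cells to be avoided. We obtain a word of $Y_r$ whose only run is a legal run of type $g$ on $I$. This contradicts $Y_r\cap F_y=\emptyset$. Hence $y$ fails the test. □

### 3.5. Assignments that pass all tests

Put $L=\max(1,R/m^3)$. The next lemma uses the box argument of Erdős [4]. The slots in $M$ cost one exponential, and the slots in $S$ cost a second.

**Lemma 8.** *At least a fraction $2^{-2^{CL}}$ of the assignments in $V^k$ pass all tests.*

**Proof.** We release the slots in stages. There is one stage for the slots of each $g(T)$, followed by a last stage for all of $S$. A test belongs to the stage that releases the slots of its detour.

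At the start of a stage, the *free* positions are the ports and the slots already released. For a map $w$ from the free positions to $V$, let $\hat w$ be the assignment that gives each remaining slot the value of its parent.

The definition of a test has two consequences. (Omit $e'$ when $T$ is plain.)

(A) The map $\pi$ is injective on the positions outside $M$ that occur in $\sigma_1$, in $\sigma_2$ or as $e'$.

(B) No parent of a slot of $g$ lies in $\pi\big((T\cup\{e'\})\setminus M\big)$.

Statement (A) holds because $\pi$ preserves sectors and indices outside $M$. Statement (B) holds for $g(T)$ by construction. It holds for $f(X)$ because the only position of $T\cup\{e'\}$ in $X$ belongs to $M$.

*One stage.* Let $\Sigma$ be the set of slots being released. Note that $\pi$ is injective on $\Sigma$. Suppose that $G$ is a set of maps $w$, of density $\delta$, with two properties: each $\hat w$ passes all earlier tests, and all lists of current tests at $\hat w$ have size at most $\ell$, where $\ell\ge1$. We claim that there is a set of density at least
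$$(\delta\,2^{-C\ell})^C\tag{2}$$
of extensions $w'$ to $\Sigma$ of members of $G$, such that $\widehat{w'}$ passes all current and earlier tests.

Color $w\in G$ by recording the following for each current test. Sort both of its lists at $\hat w$ increasingly, and record which places in each list hold members of their intersection. For each member of the intersection, in increasing order, record whether it admits $\hat w$. There are at most $2^{C\ell}$ colors, so some color class has density $\eta\ge\delta2^{-C\ell}$.

A *box* consists of a map $w$ and a second value $a_e\in V$ for each $e\in\pi(\Sigma)$. Its *corners* are the maps obtained from $w$ by switching to the second value on a subset of $\pi(\Sigma)$. Apply the Cauchy–Schwarz inequality once for each $e\in\pi(\Sigma)$. This shows that at least a fraction $\eta^{2^{|\Sigma|}}$ of the boxes have all their corners in the chosen class.

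For such a box, extend $w$ by $w'_i=a_{\pi(i)}$ for $i\in\Sigma$, and let $y=\widehat{w'}$. Boxes and extensions correspond bijectively, so it remains to show that $y$ passes the tests.

Take a current or earlier test, and let $w^0$ be the corner that switches exactly $\pi(T\cap\Sigma)$. By (A), $\widehat{w^0}$ agrees with $y$ on both chains and at $e'$. By (B), they also agree at the parents of the slots of $g$. If the test is earlier, the slots of $g$ are free, so they agree there too. Since $\widehat{w^0}$ passes this test, so does $y$.

If the test is current, then $\widehat{w^0}$ agrees with $y^g$ on $T\cup J$. Switch the parents of the slots of $g$ one at a time, reaching a corner $w^1$. By (B), $\widehat{w^1}$ agrees with $y$ on $T\cup J$.

Each switched port has an index different from $q_j$ for some $j\in\{1,2\}$. By (B), the switch then changes no value on $\sigma_j$, so the list of $\sigma_j$ is unchanged. The color specifies the intersection of the two lists as a subset of this list, so the intersection is unchanged as well.

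The intersection is therefore the same at $y$, $\widehat{w^0}$ and $\widehat{w^1}$. Since $w^0$ and $w^1$ have the same color, each of its members admits both or neither of $y^g$ and $y$. This proves the claim.

*All stages.* For uniform $w$, (A) shows that $\hat w$ is uniform on the positions of each chain of a current test. By Lemma 6(iii), each such list has average size at most $CL$.

For tests with plain $T$, the lists at $\hat w$ depend only on the values at the ports. By Markov's inequality, we can start with at least half of all choices of these values and have all such lists bounded by $\ell=CL$. This bound persists under extension. After a constant number of applications of (2), we reach the last stage with density $\delta\ge2^{-CL}$.

Apply Markov's inequality again. Discarding at most half of the current set bounds the lists of the remaining tests by $\ell=CL/\delta\le2^{CL}$. One more application of (2) proves the lemma. □

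**Proof of Theorem 4.** By Lemma 7, an assignment in $V^k$ that passes all tests either repeats a value or has a nonempty list for some chain of length four. By Lemma 6, the fraction of such assignments is at most
$$k^2/|V|+CRm^{-4}\le CL/m .$$
Lemma 8 now gives $m\le CL\,2^{2^{CL}}$. Hence $L\ge c\log\log m$, and so $R\ge cm^3\log\log m$ for large $m$. Lemma 2 transfers this bound to $Q_p^n$, with $p_0=3k^2$. The last assertion of the theorem follows from Theorem 3. □

*Note:* The resulting $p_0$ is about $1.5\cdot10^{13}$, and we have not tried to reduce it. Theorem 1 shows that some restriction on $p$ is necessary. We do not know the least $p$ for which cubic formulations cease to exist.

## 4. Bounds for related polytopes

The *$p$-circuit polytope* $C_p^n$ is the convex hull of the incidence vectors of the undirected cycles of length $p$ on $n$ nodes. This is the polytope for which Kaibel, Pashkovich and Theis [9] state their upper bound.

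**Corollary 9.** *For every fixed $p\ge3p_0$, we have $\operatorname{rc}(C_p^n)=\Theta(n^3\log\log n)$ and $\operatorname{xc}(C_p^n)=\Omega(n^3\log\log n)$.*

**Proof.** Forgetting directions maps $Q_p^n$ onto $C_p^n$, so Theorem 3 gives the upper bound on the covering number.

For the lower bound, take the graph of Lemma 2 for cycle length $\lfloor p/3\rfloor$ and $m=\lfloor n/p\rfloor$. Replace each node by an undirected path on three nodes. Replace each arc by an edge from the end of the first path to the start of the second. For the first node of each track of position 1, lengthen the replacing path by $p-3\lfloor p/3\rfloor$ nodes. At most $pm$ nodes are used.

A circuit that visits an internal node of a replacing path traverses the whole path. So the $p$-circuits that visit all or none of the nodes of each replacing path form a face, and they correspond to directed cycles of the original graph. Imposing the conditions on triples from Lemma 2 gives a smaller face, whose circuits consist of whole tracks, one for each position. This face projects onto $W_k^m$, and the proof of Theorem 4 applies. □

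The *lower $p$-cycle polytope* and the *cardinality constrained circuit polytope* of [8] are defined by the directed and undirected cycles of length at most $p$. They have $Q_p^n$ and $C_p^n$, respectively, as faces.

**Corollary 10.** *For every fixed $p\ge3p_0$, both of these polytopes have extension complexity $\Omega(n^3\log\log n)$.*

*Note:* It remains open whether the cover in Theorem 3 can be turned into a formulation of comparable size. If it can, Theorem 4 gives the exact order of $\operatorname{xc}(Q_p^n)$ for large fixed $p$.
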